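# A Sharp Smoothness Threshold for Domain Adaptation with Kernel Logistic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Scott (2019) showed that the controlled discovery rate (CDR) criterion can be optimized under covariate shift with posterior drift by thresholding an estimate of the source posterior. If the estimate is uniformly consistent, it suffices that the source support contain the target support. For kernel logistic regression (KLR), whose uniform consistency he left open, he assumes a bounded density ratio. We determine when this assumption can be dropped. Suppose the source log-odds are $\beta$-Hölder and depend on $q$ of the $d$ features, where $1\le q\le d-3$. Then some universal kernel makes KLR consistent under the support condition if and only if $\beta>q/2$. At and below this threshold, every universal kernel fails, however the regularization tends to zero: along a sequence of sample sizes, the classifier has power near zero while the optimal power is near one. For posteriors that depend on all $d$ features, the critical smoothness therefore lies between $(d-3)/2$ and $d/2$.

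## 1 Introduction

A classifier trained on a source distribution must often be used on a different target distribution, from which only unlabeled data are available. Scott (2019) observed that this is particularly easy when the goal is to maximize power while flagging a fixed fraction of the target population. If the two posteriors are increasing functions of each other, one can estimate the source posterior, ignoring the shift, and set a threshold with the unlabeled data.

He proves two guarantees for this method. The first applies to estimates that are consistent in the sup-norm, and it requires only that the target be supported where the source is. The second applies to KLR with any universal kernel, and it requires a bounded density ratio. One might hope to remove this difference by assuming that the posterior is Lipschitz, or by choosing the kernel well. Nearest neighbor estimates, after all, converge at every point of the source support whenever the posterior is continuous.

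We show that neither remedy works in general. The smoothness that KLR needs grows linearly with the number of relevant features, whatever the kernel. In the presence of three irrelevant features, we find the required smoothness exactly.

### 1.1 Notation

The feature space is $\mathcal X=[0,1]^d$. A distribution $P$ on $\mathcal X\times\{0,1\}$ has marginal $P_X$, class-conditional distributions $P_0,P_1$, posterior $\eta_P$, and log-odds $f_P=\log(\eta_P/(1-\eta_P))$. Source log-odds will always be continuous functions defined on all of $\mathcal X$.

A kernel $k$ is a continuous, symmetric, positive semidefinite function on $\mathcal X^2$. Its reproducing kernel Hilbert space (RKHS) is $\mathcal H$, with norm $\|\cdot\|$, and $k_x=k(\cdot,x)$. The kernel is *universal* if $\mathcal H$ is dense in $C(\mathcal X)$. It is *translation invariant* if $k(x,x')=\Phi(x-x')$ for a continuous $\Phi$ on $\mathbb R^d$.

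A universal kernel has invertible Gram matrices. For a finite $S\subset\mathcal X$, we may therefore let $I_Sf$ be the unique element of $\operatorname{span}\{k_x:x\in S\}$ that agrees with $f$ on $S$. On $\mathcal H$, the map $I_S$ is the orthogonal projection onto this span.

Write $\beta=\ell+\gamma$ with $\ell\ge0$ an integer and $0<\gamma\le1$. The Banach space $C^\beta(\mathbb R^q)$ consists of functions whose derivatives of orders $0,\dots,\ell$ are bounded and whose derivatives of order $\ell$ are $\gamma$-Hölder.

### 1.2 Objective

The learner receives $m$ labeled examples from the source $P$ and, independently, $n$ unlabeled examples from the target marginal $Q_X$. The CDR criterion asks for a set $G$ that maximizes the power $Q_1(G)$ subject to $Q_X(G)\le\alpha$, where $0<\alpha<1$. With $F(t)=Q_X(\eta_P\le t)$, we use the following conditions of Scott (2019).

- **(CSPD)** $\eta_P=\phi\circ\eta_Q$ for a strictly increasing $\phi$. The special case $\eta_P=\eta_Q$ is covariate shift, **(CS)**.
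- **(A)** Some $t_\alpha\in(0,1]$ satisfies $Q_X(\eta_P\ge t_\alpha)=\alpha$.
- **(B)** For some $b_1,b_2,\kappa>0$ and all small $|\delta|$, we have $b_1|\delta|^\kappa\le|F(t_\alpha+\delta)-F(t_\alpha)|\le b_2|\delta|^\kappa$.
- **(C)** $\operatorname{supp}Q_X\subseteq\operatorname{supp}P_X$.
- **(C′)** $Q_X\le c_0P_X$ for some constant $c_0$.

Under (CSPD), (A) and (B), the set $G_\alpha=\{\eta_P\ge t_\alpha\}$ is optimal. KLR estimates $f_P$ by
$$
\hat f_m=\operatorname*{arg\,min}_{f\in\mathcal H}\ \frac{\lambda_m}2\|f\|^2+\frac1m\sum_{i=1}^m\Big(\log(1+e^{f(X_i)})-Y_if(X_i)\Big),\qquad\lambda_m>0,
$$
and estimates $G_\alpha$ by a level set $\hat G=\{\hat f_m\ge\hat t\}$. Scott (2019, Section 4.4) shows that $Q_X(\hat G\,\Delta\,G_\alpha)$ can be made arbitrarily small under (A), (B) and (C′), provided $k$ is universal, $\lambda_m\to0$ and $m\lambda_m^2\to\infty$. We ask when (C′) can be replaced by (C).

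### 1.3 Smooth Posteriors with Irrelevant Features

For $1\le q\le d$, let $\mathcal P(q,\beta)$ be the set of sources whose log-odds have the form
$$
f_P(x)=g(x_J),\qquad J\subseteq\{1,\dots,d\},\quad |J|=q,\quad g\in C^\beta(\mathbb R^q).
$$
The marginal $P_X$ is arbitrary. The usual Hölder class is $\mathcal P(d,\beta)$, and it contains $\mathcal P(q,\beta)$ for every $q$.

Our negative results assume the following.

- **(D)** The kernel $k$ is universal, and either (i) $q\le d-3$, or (ii) $k$ is translation invariant, $d\ge3$ and $q\le d-1$.

### 1.4 Contributions

Under (D), we construct a source in $\mathcal P(q,q/2)$ with full support for which KLR diverges on a dense set of points. We then construct a target satisfying (CS), (A), (B) and (C) on which no choice of threshold gives a useful classifier. Conversely, a single kernel succeeds on all of $\mathcal P(q,\beta)$ when $\beta>q/2$. The threshold is thus exact, including its endpoint. For example, no universal kernel handles all Lipschitz log-odds in five dimensions.

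The negative result is our main contribution. We know of no earlier inconsistency theorem that covers every universal kernel together with smooth posteriors. The positive result uses standard arguments.

### 1.5 Outline

Section 2 states a theorem on kernel interpolation that underlies the lower bound, and Section 3 reviews earlier work. Section 4 treats estimation of the posterior. Section 5 draws the consequences for the CDR criterion, and Section 6 lists what remains open. Proofs are in the appendices.

## 2 Instability of Kernel Interpolation

Let $y(x)$ denote the last $q$ coordinates of $x$. We identify a function $h$ on $\mathbb R^q$ with the function $h\circ y$ on $\mathcal X$.

**Theorem 1.** *Assume (D). Let $S_0\subset\mathcal X$ be finite, let $O\subseteq\mathcal X$ be open and nonempty, and let $M>0$. There exist a finite set $S\supseteq S_0$, a point $z\in O$, and a smooth function $h$ on $\mathbb R^q$ such that*
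$$
h=0\text{ on }S_0,\qquad\|h\|_{C^{q/2}}\le1,\qquad|I_Sh(z)|>M.
$$

The idea is as follows. In three dimensions, averaging over planes gains one derivative in $L^2$. Hence the average difference quotient across a typical plane is a functional of bounded norm on $\mathcal H$, however rough the kernel is. This functional can be approximated using $N$ points at distance $o(N^{-1/2})$ from the plane. Data of size $o(N^{-1/2})$ at these points can therefore force the interpolant to have a slope of constant order.

We place the plane in the irrelevant features, using curved coordinates supplied by the kernel. This leaves us free to space the points $N^{-1/q}$ apart in the relevant features. At that spacing, the data extend to a function with vanishing $C^{q/2}$ norm.

## 3 Related Work

**Covariate Shift:** Kpotufe and Martinet (2021) show that nearest neighbor methods can transfer even when the density ratio is unbounded or undefined. Ma et al. (2023) give optimal guarantees for kernel ridge regression when the regression function lies in the RKHS and the density ratio is controlled. Amortila et al. (2024) show that covariate shift can amplify the misspecification error of least squares. In our setting the model is dense in $C(\mathcal X)$, so its uniform approximation error is zero.

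**Uniform Consistency of Kernel Methods:** The analysis of KLR in Scott (2019) rests on convergence in $P_X$-measure (Steinwart, 2003). Sup-norm bounds for ridge regression outside the RKHS are known under conditions linking the kernel, the design and the regression function (Fischer and Steinwart, 2020). They are also known for Hölder classes when the design density is bounded below (Hou and Li, 2026). Rakhlin and Zhai (2019) prove inconsistency caused by interpolating noise. Noise plays no role in our construction.

**Kernel Interpolation:** Vazquez and Bect (2010) corrected an earlier claim that kriging converges for all continuous functions, and related the question to Lebesgue constants. See also Ehring et al. (2025). These constants are bounded for certain Sobolev kernels and quasi-uniform points (Hangelbroek et al., 2010), whereas Gaussian kernels exhibit a Runge phenomenon (Platte and Driscoll, 2005). Theorem 1 applies to every universal kernel and to data of smoothness $q/2$.

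**Embedding into an RKHS:** Schölpple and Steinwart (2023) show that smoothness of about half the dimension is needed for a classical smoothness space to lie inside an RKHS with bounded kernel. This is the same exponent as ours, but it does not imply our result. KLR can be uniformly consistent under every design for functions outside $\mathcal H$, as Appendix A illustrates.

**Techniques:** We use the Plancherel formula for the Radon transform (Natterer, 1986), a stratified form of Maurey's sampling argument in the spirit of Makovoz (1996), and the classical gliding hump construction.

## 4 Kernel Estimators of the Posterior

### 4.1 Kernel Rules

The lower bound uses only two properties of KLR.

**Definition 2.** A *kernel rule* is a sequence of measurable maps from the source sample to $\hat f_m\in\operatorname{span}\{k_{X_1},\dots,k_{X_m}\}$ with the following property. Whenever $P_X$ has finite support and $f_P$ is finite there, $\hat f_m(x)\to f_P(x)$ in probability at every atom $x$.

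KLR with a universal kernel is a kernel rule whenever $\lambda_m\to0$ (Appendix B.2). The parameter $\lambda_m$ may also depend on the source sample, provided it tends to zero in probability.

### 4.2 Divergence at the Threshold

**Theorem 3.** *Assume (D). Fix a kernel rule, a function $g_0\in C^{q/2}(\mathbb R^q)$, and $\epsilon>0$. There exist a source $P$, finite sets $S_1\subseteq S_2\subseteq\cdots$, sample sizes $m_1<m_2<\cdots$, and a dense $G_\delta$ set $Z\subseteq\mathcal X$ with the following properties.*

1. *$f_P=g\circ y$, where $\|g-g_0\|_{C^{q/2}}\le\epsilon$.*
2. *$P_X$ is discrete, and its set of atoms $\bigcup_jS_j$ is dense in $\mathcal X$.*
3. *Almost surely, $\max_{S_j}|\hat f_{m_j}-f_P|\le1$ for all large $j$.*
4. *For each $z\in Z$, there are a nonrandom sign and a nonrandom subsequence along which $\hat f_{m_j}(z)\to\pm\infty$ almost surely.*

In particular, KLR is not sup-norm consistent on the source support. The posterior responsible can be an arbitrarily small perturbation of a linear logistic model.

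### 4.3 Convergence above the Threshold

Let $1\le q\le d$ and $\beta>q/2$, and choose $s\in(q/2,\beta)$. Let $k^{(s)}$ be the Matérn kernel whose RKHS is the Sobolev space $H^s(\mathbb R^q)$, and define
$$
k(x,x')=e^{-|x-x'|^2}+\sum_{|J|=q}k^{(s)}(x_J,x'_J).\tag{1}
$$
This kernel is universal and translation invariant.

**Proposition 4.** *Use the kernel (1), with $\lambda_m\to0$ and $m\lambda_m^2\to\infty$. For every $P\in\mathcal P(q,\beta)$, KLR satisfies*
$$
\sup_{x\in\operatorname{supp}P_X}|\hat f_m(x)-f_P(x)|\to0\quad\text{in probability}.
$$

## 5 Domain Adaptation for the CDR Criterion

The source in Theorem 3 has full support, so every target satisfies (C). Placing target mass at a point of divergence makes the estimator rank the target population incorrectly.

**Theorem 5.** *Assume (D). Fix a kernel rule, $\alpha\in(0,1/2]$, $\kappa>0$ and $\epsilon>0$. There exist $P\in\mathcal P(q,q/2)$ and $Q$ satisfying (CS), (A), (B) with exponent $\kappa$, and (C), for which*
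$$
Q_1(G_\alpha)\ge1-\epsilon
$$
*and the following holds. Almost surely, for all large $m$ in a fixed infinite set, every level set $\hat G=\{\hat f_m\ge t\}$ satisfies*
$$
Q_X(\hat G\,\Delta\,G_\alpha)\ge\alpha-\epsilon,
$$
*and every such set with $Q_X(\hat G)\le\alpha$ has power $Q_1(\hat G)\le\epsilon$.*

Flagging examples at random has power $\alpha$, so the kernel classifier does worse than chance. Because the theorem covers all thresholds, no amount of target data can help in selecting one.

The target we construct is absolutely continuous with respect to $P_X$ except for one atom. Some singular part is necessary when $\hat f_m$ converges in $P_X$-measure, because it then converges in $Q_X$-measure for every $Q_X\ll P_X$.

Say that $k$ *adapts over* $\mathcal P(q,\beta)$ if there are a sequence $\lambda_m\to0$ and a rule for $\hat t$ under which KLR gives $Q_X(\hat G\,\Delta\,G_\alpha)\to0$ in probability as $m,n\to\infty$. This is required for every $\alpha$, every $P\in\mathcal P(q,\beta)$, and every $Q$ satisfying (CSPD), (A), (B) and (C).

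**Corollary 6.** *Let $\beta>0$.*

1. *If $1\le q\le d-3$, some universal kernel adapts over $\mathcal P(q,\beta)$ if and only if $\beta>q/2$.*
2. *If $d\ge3$ and $1\le q\le d-1$, some translation invariant universal kernel adapts over $\mathcal P(q,\beta)$ if and only if $\beta>q/2$.*
3. *Over the full Hölder class $\mathcal P(d,\beta)$, the kernel (1) adapts if $\beta>d/2$. No universal kernel adapts if $\beta\le(d-3)/2$. For $d\ge3$, no translation invariant universal kernel adapts if $\beta\le(d-1)/2$.*

## 6 Conclusions

The gap between (C) and (C′) in Scott's two guarantees reflects a real limitation of kernel methods. With three irrelevant features, KLR adapts over a Hölder class only when the class is smooth enough to fit inside a Sobolev RKHS.

Several questions remain. We have not determined the threshold when all features are relevant. Corollary 6 leaves an interval of length at most $3/2$, or $1/2$ for translation invariant kernels with $d\ge3$. Our counterexamples use discrete marginals and a subsequence of sample sizes. They also concern a fixed kernel and a score fitted to the source sample alone, as in Scott's theorem. Kernels that vary with $m$, and scores fitted using the target sample, are not covered.

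## Appendix A. A Single Feature

Some restriction such as (D) is necessary. The following consequence of a standard comparison principle shows that no smoothness is needed when $d=q=1$. By Corollary 6, adding three irrelevant features raises the threshold to $1/2$.

**Proposition 7.** *For $d=1$ and $k(x,x')=e^{-|x-x'|}$, with $\lambda_m$ as in Proposition 4, the conclusion of that proposition holds for every continuous $f_P$.*

*Proof.* Here
$$
2\|f\|^2=f(0)^2+f(1)^2+\int_0^1(f^2+f'^2),
$$
so $\|f\wedge g\|^2+\|f\vee g\|^2=\|f\|^2+\|g\|^2$. Define the population objective
$$
\mathcal J_\eta(f)=\frac\lambda2\|f\|^2+\int\big(\log(1+e^f)-\eta f\big)\,dP_X.
$$
Suppose $\eta\le\tilde\eta$, and let $f,\tilde f$ be the corresponding minimizers. Then
$$
\mathcal J_\eta(f\wedge\tilde f)+\mathcal J_{\tilde\eta}(f\vee\tilde f)=\mathcal J_\eta(f)+\mathcal J_{\tilde\eta}(\tilde f)-\int(\tilde\eta-\eta)(f-\tilde f)_+\,dP_X.
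$$
Uniqueness of minimizers gives $f\le\tilde f$.

Now sandwich $f_P$ between two smooth functions that are arbitrarily close to each other. Both lie in $\mathcal H$, so by Appendix B.3 their population minimizers converge to them uniformly on the support. The population minimizer for $f_P$ lies between these two, and hence converges uniformly on the support to $f_P$. The bound (7) below completes the proof. ∎

## Appendix B. Proofs

### B.1 Proof of Theorem 1

We need two lemmas. The first improves slightly on random sampling, which lets us include the endpoint $\beta=q/2$.

**Lemma 8.** *Let $\mathcal K$ be a compact subset of a Hilbert space. There is a sequence $e_N=o(\sqrt N)$, depending only on $\mathcal K$, with the following property. For any $\mathcal K$-valued random vectors $V_1,\dots,V_N$, one can choose $v_i$ in the range of $V_i$ so that*
$$
\Big\|\sum_i(v_i-\mathbb EV_i)\Big\|\le e_N.
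$$

*Proof.* Let $R$ bound the norm on $\mathcal K$, and fix an integer $J\ge1$. Draw $J$ copies of each $V_i$, all independently. A variance computation shows that some outcome $(v_{ij})$, with averages $\bar v_i=J^{-1}\sum_jv_{ij}$, satisfies
$$
\Big\|\sum_i(\bar v_i-\mathbb EV_i)\Big\|\le R\sqrt{N/J}.
$$

Partition $\mathcal K$ into finitely many sets of diameter at most $1/J$, say $A$ of them. Call $i$ and $i'$ equivalent if $v_{ij}$ and $v_{i'j}$ lie in the same set for every $j$. Split each equivalence class into groups of size $J$. Fewer than $JA^J$ indices are left over.

In each group $\Gamma$, independently choose a uniformly random bijection $j\mapsto i(j)$ from $\{1,\dots,J\}$ onto $\Gamma$, and set $v_{i(j)}=v_{i(j),j}$. The error in this group is
$$
\sum_{i\in\Gamma}(v_i-\bar v_i)=\sum_{j=1}^J\frac1J\sum_{i\in\Gamma}\big(v_{i(j),j}-v_{ij}\big).
$$
It has mean zero and norm at most one. For some choice of bijections, the sum of the group errors thus has norm at most $\sqrt{N/J}$.

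Taking $v_i=v_{i1}$ for the leftover indices gives a total error of at most
$$
(R+1)\sqrt{N/J}+2RJA^J.
$$
Let $e_N$ be the minimum of this bound over $J$. Since $A$ depends only on $J$ and $\mathcal K$, we have $e_N=o(\sqrt N)$. ∎

After shrinking $O$, we may assume that it is an open cube in the interior of $\mathcal X$ and that $y(\overline O)$ is disjoint from $y(S_0)$. Let
$$
\mathcal H_0=\{g\in\mathcal H:g=0\text{ on }S_0\}.
$$
Call $u\in\mathcal H_0$ a *potential* if there is a constant $C_u$ such that
$$
|\langle u,g\rangle|\le C_u\sup_O|g|\qquad\text{for all }g\in\mathcal H_0.\tag{2}
$$
Potentials form a linear space. The second lemma builds three coordinates from them.

**Lemma 9.** *Assume (D). There exist potentials $u_0,\dots,u_3$, a closed cube $W\subset O$ on which $1/2\le u_0\le2$, a nonempty open set $\Theta\subseteq\mathbb S^2$, and a constant $C_0\ge1$ with the following property. Put $U=(u_1,u_2,u_3)/u_0$ on $W$. For every integer $L\ge1$, there are $N=L^q$ probability measures $\rho_1,\dots,\rho_N$ on $W$ such that:*

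*(a) the sets $y(S_0),y(\operatorname{supp}\rho_1),\dots,y(\operatorname{supp}\rho_N)$ are at mutual distance at least $1/(C_0L)$;*

*(b) under $\rho=N^{-1}\sum_i\rho_i$, the vector $U$ has a Lebesgue density bounded by $C_0$;*

*(c) under each $\rho_i$, and for each $\theta\in\Theta$, the variable $\theta\cdot U$ has a density bounded by $C_0$.*

*Proof in case (i).* Take any closed cube $W\subset O$. For $z\in W$, the function $k_z^0=k_z-I_{S_0}k_z$ represents evaluation at $z$ on $\mathcal H_0$, so it is a potential.

We first check that the span of these functions, restricted to $W$, is dense in $C(W)$. Extend a given continuous function on $W$ to one on $\mathcal X$ that vanishes on $S_0$, and approximate the extension uniformly by $g\in\mathcal H$. Since $I_{S_0}$ is bounded in the sup-norm, $g-I_{S_0}g\in\mathcal H_0$ also approximates it. Projecting this function onto the closed span of $\{k_z^0:z\in W\}$ preserves its values on $W$. Convergence in $\mathcal H$ implies uniform convergence, so density follows.

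Let $w:W\to[-1,1]^3$ be the affine rescaling of the first three coordinates. Choose potentials approximating $1,w_1,w_2,w_3$ closely enough that $1/2\le u_0\le2$ and $|U-w|_\infty\le1/2$ on $W$.

Divide $y(W)$ into $L^q$ equal cubes, with centers $y_i$. Since $q\le d-3$, there is a slice $W_i\subset W$ on which the first three coordinates vary freely, the others are fixed, and $y=y_i$. Parametrize this slice by $w$.

For $a\in[-1/2,1/2]^3$, the continuous map $w\mapsto a+w-U(w)$ sends $[-1,1]^3$ into itself. By Brouwer's theorem it has a fixed point, at which $U=a$. Hence $U(W_i)$ contains $[-1/2,1/2]^3$.

Taking the lexicographically least preimage gives a Borel right inverse of $U|_{W_i}$ on this cube. Let $\rho_i$ be the image of the uniform distribution under that inverse. Property (a) holds by the choice of the $y_i$. Under every $\rho_i$, the vector $U$ is uniform on $[-1/2,1/2]^3$, which gives (b) and (c) with $\Theta=\mathbb S^2$.

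*Proof in case (ii).* For $\mu\in C_c^\infty(O)$, let $K\mu=\int k_z\,\mu(z)\,dz\in\mathcal H$. This is the smooth function $\Phi*\mu$, and $\langle K\mu,g\rangle=\int g\mu$ for $g\in\mathcal H$. Thus the space $\mathcal V$ of all $K\mu$ that vanish on $S_0$ consists of potentials.

We claim that for some $x^*\in O$, the map $u\mapsto(u(x^*),\nabla u(x^*))$ takes $\mathcal V$ onto $\mathbb R^{d+1}$. Suppose not, and choose $|S_0|+1$ distinct points of $O$. At each of them, some nonzero linear combination of the value and the first derivatives vanishes on $\mathcal V$. The space $\mathcal V$ has codimension at most $|S_0|$ in the space of all $K\mu$. A nontrivial combination $T$ of these functionals therefore satisfies $T(K\mu)=0$ for every $\mu$. It is a nonzero distribution with finite support in $O$.

Let $\omega$ be a mollifier, and define $\mu$ by
$$
\int g\mu=\int T\big(g(\cdot+v)\big)\,\omega(v)\,dv\qquad\text{for smooth }g.
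$$
If the support of $\omega$ is small enough, then $\mu$ is smooth and nonzero. Moreover, $\mu$ and its translates $\mu(\cdot+v)$, for $v\in\operatorname{supp}\omega$, are supported in $O$. Translation invariance gives
$$
\|K\mu\|^2=\int(K\mu)\,\mu=\int T\big(K[\mu(\cdot+v)]\big)\,\omega(v)\,dv=0.
$$
So $\mu$ annihilates $\mathcal H$, contradicting universality. This proves the claim.

Choose $u_0,\dots,u_3\in\mathcal V$ having the same values and gradients at $x^*$ as $1,x_1,x_2,x_3$. On a sufficiently small closed cube $W$ around $x^*$:

- we have $1/2\le u_0\le2$;
- the map $x\mapsto(U(x),x_4,\dots,x_d)$ is a diffeomorphism onto its image, with Jacobian at least $1/2$;
- we have $\partial_1(\theta\cdot U)\ge1/2$ for all $\theta$ in a neighborhood $\Theta$ of $(1,0,0)$.

Divide $y(W)$ into $L^q$ equal cubes, and shrink each by a factor of two about its center. Let $\rho_i$ be uniform on the part of $W$ where $y$ lies in the $i$th shrunken cube. Property (a) is immediate. The measure $\rho$ is at most $2^q$ times the uniform distribution on $W$, so (b) follows by a change of variables. Since $q\le d-1$, the coordinate $x_1$ is not among those of $y$. Integrating in $x_1$ first gives (c). ∎

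We now prove the theorem. Fix $\delta\in(0,1)$, let $L$ be large, and put
$$
N=L^q,\qquad\tau=\delta/\sqrt N,\qquad R=1+\max_W|U|.
$$
The positive constants $c_1,\dots,c_5$ below depend on neither $\delta$ nor $L$.

**Step 1: a difference across a plane.** Let $\psi(v)=\operatorname{sign}(v)\mathbf 1_{\{|v|\le1\}}$. For $\theta\in\mathbb S^2$ and $b\in\mathbb R$, define two elements of $\mathcal H$:
$$
u_{\theta,b}=\sum_{l=1}^3\theta_lu_l-bu_0,\qquad
D_{\theta,b}=\frac1\tau\int\psi\Big(\frac{\theta\cdot U(x)-b}{\tau}\Big)k_x\,d\rho(x).
$$
On $W$ we have $u_{\theta,b}=u_0(\theta\cdot U-b)$. The reproducing property gives
$$
\langle u_{\theta,b},D_{\theta,b}\rangle=\frac1\tau\int u_0\,|\theta\cdot U-b|\,\mathbf 1_{\{|\theta\cdot U-b|\le\tau\}}\,d\rho.
$$
The integral of this expression over $b\in[-R,R]$ equals $\tau\int u_0\,d\rho\ge\tau/2$. Writing $\operatorname{Av}$ for the uniform average over $\Theta\times[-R,R]$, we obtain
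$$
\operatorname{Av}\langle u_{\theta,b},D_{\theta,b}\rangle\ge\frac{\tau}{4R}.\tag{3}
$$

**Step 2: the difference has small norm.** The space $\mathcal H$ is separable because $k$ is continuous. Let $(\varphi_j)$ be an orthonormal basis, so that $\sum_j\varphi_j(x)^2=k(x,x)$.

Let $p\le C_0$ be the density of $U$ under $\rho$, and put $g_j(a)=p(a)\,\mathbb E_\rho[\varphi_j\mid U=a]$. Each $g_j$ is bounded with compact support. By Jensen's inequality,
$$
\sum_j\|g_j\|_{L^2(\mathbb R^3)}^2\le C_0\sum_j\int\varphi_j^2\,d\rho\le C_0\max_xk(x,x).\tag{4}
$$
Furthermore,
$$
\langle D_{\theta,b},\varphi_j\rangle=\frac1\tau\int_{\mathbb R^3}\psi\Big(\frac{\theta\cdot a-b}\tau\Big)g_j(a)\,da.
$$
The Fourier transform of this function of $b$, at frequency $\xi$, is $\widehat\psi(-\tau\xi)\,\widehat g_j(\xi\theta)$. Since $\int\psi=0$ and $\int|v\psi(v)|\,dv=1$, we have $|\widehat\psi(\xi)|\le|\xi|$. Plancherel's theorem and polar coordinates in $\mathbb R^3$ now yield
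$$
\int_{\mathbb S^2}\int_{\mathbb R}\langle D_{\theta,b},\varphi_j\rangle^2\,db\,d\theta
\le\frac{\tau^2}{2\pi}\int_{\mathbb S^2}\int_{\mathbb R}\xi^2|\widehat g_j(\xi\theta)|^2\,d\xi\,d\theta
=8\pi^2\tau^2\|g_j\|_{L^2}^2.
$$
Summing over $j$, and using (4) and the Cauchy–Schwarz inequality, gives $\operatorname{Av}\|D_{\theta,b}\|\le c_1\tau$.

Set $c_2=1/(8Rc_1)$. By (3), there is a pair $(\theta,b)\in\Theta\times[-R,R]$ for which $u=u_{\theta,b}$ and $D=D_{\theta,b}$ satisfy
$$
\langle u,D\rangle-c_2\|D\|\ge\frac\tau{8R}.\tag{5}
$$
The function $u$ is a combination of four fixed potentials with bounded coefficients. Hence both $\|u\|$ and the constant $C_u$ in (2) are at most some $c_3$.

**Step 3: one point from each $\rho_i$.** Let $\Sigma=\{x\in W:|\theta\cdot U(x)-b|\le\tau\}$ and $p_i=\rho_i(\Sigma)$. By Lemma 9(c), $p_i\le2C_0\tau$.

If $p_i>0$, let $X_i'$ take values in $\Sigma\cap\operatorname{supp}\rho_i$ with law $\rho_i(\cdot\mid\Sigma)$, and put
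$$
V_i=\frac{p_i}\tau\operatorname{sign}\big(u(X_i')\big)\,k_{X_i'}.
$$
If $p_i=0$, put $V_i=0$. Then $D=N^{-1}\sum_i\mathbb EV_i$, and every $V_i$ takes values in the fixed compact set $\{ak_x:|a|\le2C_0,\ x\in\mathcal X\}$.

Lemma 8 provides points $x_i\in\Sigma\cap\operatorname{supp}\rho_i$, one for each $i$ with $p_i>0$, and an element $\tilde D\in\operatorname{span}\{k_{x_i}\}$ such that
$$
\|\tilde D-D\|\le e_N/N.
$$
For fixed $\delta$, this bound is $o(\tau)$ as $L\to\infty$. Choose $L$ so large that $(c_2+c_3)e_N/N<\tau/(8R)$. Then (5) implies $\langle u,\tilde D\rangle>c_2\|\tilde D\|$.

Let $S=S_0\cup\{x_i\}$. Since $\langle u,\tilde D\rangle=\langle I_Su,\tilde D\rangle$, it follows that $\|I_Su\|>c_2$. Also $I_Su\in\mathcal H_0$, because $u$ vanishes on $S_0$. Applying (2), we get
$$
c_2^2<\|I_Su\|^2=\langle u,I_Su\rangle\le c_3\sup_O|I_Su|.\tag{6}
$$

**Step 4: a smooth extension.** Fix a smooth function $\chi$ on $\mathbb R^q$, supported in the open ball of radius $1/2$ about the origin, with $\chi(0)=1$. Define
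$$
h(v)=\sum_iu(x_i)\,\chi\big(C_0L\,(v-y(x_i))\big).
$$
By Lemma 9(a), the summands have disjoint supports and vanish on $y(S_0)$. Thus $h=u$ on $S$, and $I_Sh=I_Su$.

Since $|u(x_i)|\le2\tau$, the derivatives of $h$ of any fixed order $j$ are $O(\tau L^j)$. Write $q/2=\ell+\gamma$. The increments of an $\ell$th derivative over distance $r$ are then
$$
O\big(\tau L^\ell\min\{1,Lr\}\big)=O\big(\tau L^{q/2}r^\gamma\big).
$$
Hence $\|h\|_{C^{q/2}}\le c_4\tau L^{q/2}=c_4\delta$. On the other hand, (6) gives a point $z\in O$ with $|I_Sh(z)|>c_5:=c_2^2/c_3$. Taking $\delta<c_5/(c_4M)$ and dividing $h$ by $c_4\delta$ proves the theorem. ∎

### B.2 Proof of Theorem 3

We first verify that KLR is a kernel rule. The span condition is the representer theorem. Suppose $P_X$ has finite support $S$, with Gram matrix $K_S$. Then $v=\hat f_m|_S$ minimizes
$$
\frac{\lambda_m}2v^\top K_S^{-1}v+\frac1m\sum_i\big(\log(1+e^{v(X_i)})-Y_iv(X_i)\big)
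$$
over $\mathbb R^S$. These convex functions converge in probability, uniformly on compact sets, to a strictly convex function minimized at $f_P|_S$. Their minimizers therefore converge in probability to $f_P|_S$.

Now fix any kernel rule. If $P_X$ has finite support $S$, then $\hat f_m=I_S\hat f_m$, and consequently $\|\hat f_m-I_Sf_P\|_\infty\to0$ in probability.

Let $O_1,O_2,\dots$ list a countable base of nonempty open subsets of $\mathcal X$, with each member repeated infinitely often. Choose $s_j\in O_j$. Starting from $g_0$, $S_0=\emptyset$ and $m_0=0$, carry out the following steps for $j=1,2,\dots$

1. Apply Theorem 1 to $S_{j-1}\cup\{s_j\}$ and $O_j$. After rescaling, we obtain a finite set $S_j\supseteq S_{j-1}\cup\{s_j\}$, a point $z_j\in O_j$, and a function $h_j$ vanishing on $S_{j-1}$, with
$$
\|h_j\|_{C^{q/2}}\le\epsilon2^{-j},\qquad|I_{S_j}h_j(z_j)|>j.
$$
2. Choose the sign in $g_j=g_{j-1}\pm h_j$ so that $|I_{S_j}g_j(z_j)|>j$. The set $O_j'=\{x\in O_j:|I_{S_j}g_j(x)|>j\}$ is then open and nonempty.
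3. Let $P^{(j)}$ have log-odds $g_j$. Its marginal is uniform on $S_1$ when $j=1$. For $j\ge2$ it is
$$
P_X^{(j)}=(1-\gamma_j)P_X^{(j-1)}+\gamma_j\operatorname{Unif}(S_j),\qquad\gamma_j=2^{-j}/m_{j-1}.
$$
4. Since $P_X^{(j)}$ has support $S_j$, we can choose $m_j>m_{j-1}$ so that the event
$$
E_j=\big\{\|\hat f_{m_j}-I_{S_j}g_j\|_\infty\le1\big\}
$$
has probability at least $1-2^{-j}$ under $P^{(j)}$.

The functions $g_j$ converge in $C^{q/2}$ to some $g$ with $\|g-g_0\|_{C^{q/2}}\le\epsilon$, and $g=g_j$ on $S_j$. The marginals converge in total variation to a distribution $P_X$ concentrated on $\bigcup_jS_j$. Every point of this union has positive mass because $\prod_{j\ge2}(1-\gamma_j)>0$. The union is dense because it contains every $s_j$. Giving $P$ this marginal and the log-odds $g$ proves properties 1 and 2.

The posteriors of $P$ and $P^{(j)}$ agree on $S_j$, so
$$
\operatorname{TV}(P,P^{(j)})=\operatorname{TV}(P_X,P_X^{(j)})\le\sum_{i>j}\gamma_i\le2^{-j}/m_j.
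$$
The laws of samples of size $m_j$ thus differ by at most $2^{-j}$ in total variation. Hence $E_j$ has probability at least $1-2^{1-j}$ under $P$. By the Borel–Cantelli lemma, almost surely $E_j$ holds for all large $j$. This gives property 3.

Finally, put $Z=\bigcap_J\bigcup_{j\ge J}O_j'$. Each union is open and dense, so $Z$ is a dense $G_\delta$ by Baire's theorem. Every $z\in Z$ belongs to infinitely many $O_j'$. Among these indices, choose a subsequence on which $I_{S_j}g_j(z)$ has constant sign. The events $E_j$ then give property 4. ∎

### B.3 Proof of Proposition 4

Compactly supported functions in $C^\beta(\mathbb R^q)$ belong to $H^s(\mathbb R^q)$ for $s<\beta$. The RKHS of a sum of kernels contains the RKHS of each summand. Multiplying $g$ by a smooth cutoff equal to one on $[0,1]^q$, we conclude that $f_P\in\mathcal H$.

Let $\mathcal R$ and $\hat{\mathcal R}$ be the population and empirical logistic risks. Let $f_\lambda$ minimize $\frac\lambda2\|f\|^2+\mathcal R(f)$. Since $f_P$ minimizes $\mathcal R$, comparison with $f_P$ gives
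$$
\|f_\lambda\|\le\|f_P\|,\qquad\mathcal R(f_\lambda)\le\mathcal R(f_P)+\tfrac\lambda2\|f_P\|^2.
$$
Bounded subsets of $\mathcal H$ are uniformly bounded and equicontinuous. Every sequence $\lambda\to0$ therefore has a subsequence along which $f_\lambda$ converges uniformly. The limit minimizes $\mathcal R$, so it equals $f_P$ almost everywhere with respect to $P_X$. By continuity it equals $f_P$ on $\operatorname{supp}P_X$. Thus $f_\lambda\to f_P$ uniformly on the support.

For the sampling error we use the usual stability argument (Steinwart and Christmann, 2008), which does not need $f_P\in\mathcal H$. With $\lambda=\lambda_m$, strong convexity gives
$$
\lambda\|\hat f_m-f_\lambda\|\le\|\nabla\hat{\mathcal R}(f_\lambda)-\nabla\mathcal R(f_\lambda)\|.
$$
The vector on the right is the centered average of $m$ independent copies of $\big((1+e^{-f_\lambda(X)})^{-1}-Y\big)k_X$. It follows that
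$$
\mathbb E\|\hat f_m-f_{\lambda_m}\|_\infty^2\le\frac{\max_xk(x,x)^2}{m\lambda_m^2}\to0.\tag{7}
$$
Combining the two limits proves the proposition. ∎

### B.4 Proof of Theorem 5

Choose $0<\zeta<\alpha/4$ with $6\zeta/\alpha<\epsilon$. Apply Theorem 3 with tolerance $1$ and with $g_0$ equal to $M(2x_d-1)$ on $\mathcal X$. Take $M$ so large that the range of $\eta_P$ contains $[\zeta^2/2,\,3/4]$.

Since $Z$ is dense, there is a point $z\in Z$ with $\zeta<\eta_P(z)<2\zeta$. Pass to the subsequence given by property 4. Set $t_\alpha=\zeta^2$ if $\hat f_{m_j}(z)\to-\infty$, and $t_\alpha=1/2$ if $\hat f_{m_j}(z)\to+\infty$. In both cases $|\eta_P(z)-t_\alpha|>t_\alpha/2$.

**The target.** The atoms of $P_X$ are dense, so for each $i\ge1$ we can choose atoms $x_i^+$ and $x_i^-$ with
$$
2^{-i-1}t_\alpha<\pm\big(\eta_P(x_i^\pm)-t_\alpha\big)<2^{-i}t_\alpha.
$$
Define the probability measures $\nu^\pm=(2^\kappa-1)\sum_{i\ge1}2^{-i\kappa}\delta_{x_i^\pm}$. Let $\eta_Q=\eta_P$, and put
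$$
Q_X=\begin{cases}
(\alpha-\zeta)\,\delta_z+\zeta\,\nu^++(1-\alpha)\,\nu^-&\text{if }\hat f_{m_j}(z)\to-\infty,\\[2pt]
(1-\alpha-\zeta)\,\delta_z+\zeta\,\nu^-+\alpha\,\nu^+&\text{if }\hat f_{m_j}(z)\to+\infty.
\end{cases}
$$
Conditions (CS), (A) and (C) hold by construction.

For (B), suppose $2^{-i-1}t_\alpha<|\delta|\le2^{-i}t_\alpha$ with $i\ge1$. On the relevant side of $t_\alpha$, the increment $|F(t_\alpha+\delta)-F(t_\alpha)|$ counts all atoms of index greater than $i$ and none of index less than $i$. It is therefore bounded above and below by positive constant multiples of $2^{-i\kappa}$, and hence of $|\delta|^\kappa$.

In what follows we use two facts. First, $Q_X(S_j\cup\{z\})\to1$. Second, by property 3, the values of $\hat f_{m_j}$ on $S_j$ almost surely stay bounded.

**Divergence to $-\infty$.** Here $z\in G_\alpha$, and
$$
Q_1(\mathcal X\setminus\{z\})\le\frac{3\zeta^2/2}{(\alpha-\zeta)\zeta}\le\frac{2\zeta}\alpha<\epsilon.
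$$
So $G_\alpha$ has power at least $1-\epsilon$. A level set that omits $z$ has power at most $\epsilon$ and error $Q_X(\hat G\,\Delta\,G_\alpha)\ge\alpha-\zeta$.

For large $j$, a level set that contains $z$ also contains $S_j$. Its $Q_X$-measure is then $1-o(1)$, so it violates the constraint. Its error is at least $1-\alpha-o(1)\ge\alpha-\epsilon$.

**Divergence to $+\infty$.** Here $z\notin G_\alpha$. We have $Q(Y=1)\ge\alpha/2$ and $Q(Y=1,\,X\notin G_\alpha)\le3\zeta$, so $G_\alpha$ has power at least $1-6\zeta/\alpha\ge1-\epsilon$.

For large $j$, a level set that omits $z$ also omits all of $S_j$. It therefore has power $o(1)$ and error at least $\alpha-o(1)$.

A level set that contains $z$ has error at least $1-\alpha-\zeta\ge\alpha-\epsilon$. If it also satisfies $Q_X(\hat G)\le\alpha$, then $Q_X(\hat G\setminus\{z\})\le\zeta$. Its power is then at most $3\zeta/(\alpha/2)<\epsilon$.

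All the $o(1)$ terms are uniform in the threshold, which completes the proof. ∎

### B.5 Proof of Corollary 6

The negative assertions follow from Theorem 5 and the inclusions
$$
\mathcal P(q,q/2)\subseteq\mathcal P(q,\beta)\subseteq\mathcal P(d,\beta)\qquad(\beta\le q/2).
$$
For part 3, take $q=d-3$ or $q=d-1$.

For the positive assertions, use the kernel (1) with $\lambda_m$ as in Proposition 4, and put $\hat\eta=(1+e^{-\hat f_m})^{-1}$. By that proposition and (C),
$$
r_m:=\sup_{\operatorname{supp}Q_X}|\hat\eta-\eta_P|\to0\quad\text{in probability}.
$$
As in Scott (2019, Section 4.3), threshold $\hat\eta$ at its $\lfloor n(1-\alpha)\rfloor$th smallest value on the target sample. Let $t_n$ be the corresponding order statistic of $\eta_P$. The two order statistics differ by at most $r_m$.

Conditions (A) and (B) give $F(t_\alpha-\delta)<1-\alpha<F(t_\alpha+\delta)$ for all small $\delta>0$. Thus $t_n\to t_\alpha$ in probability by the law of large numbers. Finally,
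$$
Q_X(\hat G\,\Delta\,G_\alpha)\le Q_X\big(|\eta_P-t_\alpha|\le2r_m+|t_n-t_\alpha|\big),
$$
and the right side tends to zero in probability by the upper bound in (B). ∎
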